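# The worst-case rate of damped Newton methods for affine monotone SOCCPs based on a one-parametric class of complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global rate of Newton's method for the second-order cone complementarity problem (SOCCP), reformulated by the one-parametric class of functions $\phi_\tau$ that contains the Fischer-Burmeister function. Suppose that the problem is affine, monotone and solvable, and that the initial residual is invertible; such a starting point is given explicitly. We prove that the unmodified Newton direction, with one additional test in the Armijo line search, reduces the residual at the rate $O(1/k)$. No strict feasibility, nondegeneracy or strict complementarity is assumed. This order is optimal among all choices of stepsizes and parameters $\tau_k$ that keep the normalized residual below six times its initial value. Moreover, for each $\eta>0$ there is a fixed, strictly feasible linear second-order cone program with a unique solution on which every Armijo-damped Newton sequence from an open set of starting points has residual at least of order $k^{-1-\eta}$. This slow convergence is caused by the failure of strict complementarity.

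**Key words.** Second-order cone, complementarity, Newton's method, iteration complexity, strict complementarity.

# 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$ be a product of second-order cones. Given $F,G:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for $\zeta$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

We treat the affine monotone case.

**Assumption A.** $F$ and $G$ are affine, and every $d\neq0$ satisfies $\langle F'd,G'd\rangle\ge0$ and $(F'd,G'd)\ne(0,0)$.

The main example is the linear second-order cone program (SOCP) of minimizing $\langle\bar y,x\rangle$ over $(\bar x+\mathcal L)\cap\mathcal K$, where $\mathcal L$ is a subspace. If $\Pi$ is the orthogonal projector onto $\mathcal L$, its KKT system is (1) with

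$$F(\zeta)=\bar x+\Pi\zeta,\qquad G(\zeta)=\bar y-(I-\Pi)\zeta. \tag{2}$$

Pan and Chen [15] solve (1) by means of the functions

$$\phi_\tau(x,y)=\big[(x-y)^2+\tau\,x\circ y\big]^{1/2}-(x+y),\qquad \tau\in(0,4), \tag{3}$$

where $\circ$ is the Jordan product, taken blockwise. The scalar version is due to Kanzow and Kleinmichel [10], and $\tau=2$ gives the Fischer-Burmeister (FB) function. Put $\Phi_\tau=\phi_\tau(F,G)$ and $\Psi_\tau=\frac12\|\Phi_\tau\|^2$. Algorithm 6.1 of [15], which follows [6], computes a Newton direction. At a point of differentiability this is a solution of

$$\Phi_\tau'(\zeta)d=-\Phi_\tau(\zeta). \tag{4}$$

The direction is replaced by $-\nabla\Psi_\tau(\zeta)$ unless it exists and satisfies

$$\|\Phi_\tau(\zeta)\|^2\ge\gamma\|d\|^p, \tag{5}$$

where $\gamma>0$ and $p>2$. A stepsize $\alpha\le1$ is then found by the Armijo rule with a parameter $\sigma\in(0,1/2)$. For a Newton direction this rule reads

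$$\Psi_\tau(\zeta+\alpha d)\le(1-2\sigma\alpha)\Psi_\tau(\zeta). \tag{6}$$

It is proved in [15] that accumulation points are stationary, and that convergence is superlinear at regular, strictly complementary solutions. The experiments there raise two further questions. The instance nb-L1 took far more iterations than the others, and the authors ask whether its lack of strict complementarity is responsible. They also suggest changing $\tau$ during the iteration. Both questions concern the speed of the method where the local theory does not apply.

Several related results are available. Pan, Bi and Chen [14] characterized the nonsingularity of the FB system at local minimizers of SOCPs without strict complementarity. For the nonnegative orthant, Jiang [9] obtained global convergence results without gradient steps. Ueda and Yamashita [19] bounded by $O(\varepsilon^{-2})$ the number of Levenberg-Marquardt steps needed to reach an $\varepsilon$-stationary point of the merit function, with a logarithmic bound under regularity. Alphonse et al. [2] proved an $O(1/k)$ rate in objective value for a regularized semismooth Newton method in convex minimization. For smoothing methods, Hotta, Inaba and Yoshise [8] gave a bound of order $\varepsilon^{-6}$ up to logarithms, and Dai et al. [5] recently obtained polynomial complexity for strictly feasible symmetric cone programs. All these complexity results concern linear systems other than (4). We know of no global rate for (4) itself on degenerate SOCCPs.

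In this paper we determine that rate. Under Assumption A and solvability, Theorem 4.1 gives $\|\Phi_\tau(\zeta^k)\|=O(1/k)$ from every starting point with an invertible residual. The algorithm uses only the direction (4), and it adds one test to (6). Theorem 5.1 gives a matching lower bound for arbitrary stepsizes and an arbitrary dynamic choice of $\tau$, provided that the normalized residual never exceeds six times its initial value. Theorem 5.2 shows that the exponent cannot be improved even when the problem and the starting point are fixed: without strict complementarity, Armijo-damped Newton sequences can be nearly as slow as $1/k$ forever. The same holds for Algorithm 6.1 of [15].

The upper bound comes from reading (4) as an equation for the Alizadeh-Haeberly-Overton direction [1] at a shifted point. The linearization error of each step is then charged to the decrease of a rescaled duality gap, whose total decrease is bounded.

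Throughout, $e$ is the identity element, $L_x$ is the map $y\mapsto x\circ y$, and $\phi_{\rm NR}(x,y)=x-[x-y]_+$ is the natural residual. A vector is *invertible* if none of its blocks has a zero spectral value. We write

$$\theta=\frac\tau4,\qquad s_\tau=\frac{2}{4-\tau}\,\phi_\tau,\qquad S_\tau=\frac2{4-\tau}\,\Phi_\tau,\qquad g(\zeta)=\langle F(\zeta),G(\zeta)\rangle,$$

and call $S_\tau$ the *normalized residual*.

# 2 Preliminaries

We use the standard representation of second-order cones by symmetric matrices [7]. For a block of dimension $l$, choose real symmetric traceless matrices $\Gamma_1,\dots,\Gamma_{l-1}$ that anticommute and satisfy $\Gamma_j^2=I$. Identify $(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}$ with $x_1I+\sum_j(x_2)_j\Gamma_j$.

Vectors in $\mathbb R^n$ thus become block diagonal symmetric matrices, and $x\circ y=(xy+yx)/2$. Spectral values are eigenvalues, and $x\in\mathcal K$ means $x\succeq0$. The space $\mathbb R^n$ is closed under spectral functions and under $(x,y)\mapsto xyx$.

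Let $\operatorname{Tr}$ be the sum of the traces of the blocks, each divided by its order, so that $\langle x,y\rangle=\operatorname{Tr}(xy)$. We extend the norm to all block diagonal matrices by $\|Z\|^2=\operatorname{Tr}(Z^TZ)$. Then

$$\|Z_1ZZ_2\|\le\|Z_1\|_{\rm op}\|Z\|\,\|Z_2\|_{\rm op},\qquad \|x\|_{\rm op}\le\sqrt2\,\|x\|\quad(x\in\mathbb R^n).$$

We often use the monotonicity of the matrix square root. The following lemma is a form of the known Lipschitz property of the FB function [18].

**Lemma 2.1** *Let $H(w,s)=(w^2+\tau s^2)^{1/2}$. Then $\|H(w,s)-H(w,s')\|\le\sqrt\tau\,\|s-s'\|$.*

**Proof.** For $\epsilon>0$, the derivative of $h=(w^2+v^2+\epsilon e)^{1/2}$ with respect to $v$ is $L_h^{-1}L_v$. Since $h^2\succeq v^2$ and $h\succeq\pm v$, every $\xi\in\mathbb R^n$ satisfies

$$2\|h\circ\xi\|^2-2\|v\circ\xi\|^2=\operatorname{Tr}\big((h^2-v^2)\xi^2\big)+\operatorname{Tr}\big((h-v)\xi(h+v)\xi\big)\ge0 .$$

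So $L_vL_h^{-1}$ and its adjoint have norm at most one. Put $v=\sqrt\tau s$, integrate, and let $\epsilon\to0$. $\square$

# 3 Properties of the Newton direction

We first show that shifting any pair by its normalized residual gives a weighted complementary pair.

**Proposition 3.1** *Let $s=s_\tau(x,y)$, $a=y+s$ and $b=x+s$.*

**(a)** *We have $a,b\in\mathcal K$, $\ a+b=H(x-y,s)$, $\ a\circ b=\theta s^2$ and $\|ab\|\le2\|s^2\|$.*

**(b)** *For every $s'\in\mathbb R^n$,*

$$(2-\sqrt\tau)\|s-s'\|\le\|H(x-y,s')-(x+y+2s')\| .$$

*Moreover, $(2-\sqrt\tau)\|s\|\le2\|\phi_{\rm NR}(x,y)\|\le(2+\sqrt\tau)\|s\|$.*

**(c)** *If $a+b\succ0$, then $\phi_\tau$ is smooth near $(x,y)$. If also $(x,y)=(F(\zeta),G(\zeta))$ with $F,G$ affine, then (4) is equivalent to*

$$a\circ u+b\circ v=0,\qquad\text{where } u=F(\zeta+d),\ v=G(\zeta+d). \tag{7}$$

**Proof.** (a) Let $z$ be the square root in (3), and let $h=a+b=x+y+2s$. The definitions give

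$$z^2=\theta(x+y)^2+(1-\theta)(x-y)^2,\qquad z=\theta(x+y)+(1-\theta)h. \tag{8}$$

Squaring the second equation yields $z^2=\theta(x+y)^2+(1-\theta)h^2-4\theta(1-\theta)s^2$. Hence $h^2=(x-y)^2+\tau s^2$. The first equation implies $z\succeq\theta(x+y)$, so $h\succeq0$. Thus $h=H(x-y,s)\succeq\pm(x-y)$. Since $b-a=x-y$, we get $a,b\succeq0$ and $4a\circ b=\tau s^2$. In an eigenbasis of $b$ we have $|(ab)_{ij}|\le2|(a\circ b)_{ij}|$, which proves the last claim.

(b) By (a), $2s=H(x-y,s)-(x+y)$. Also $-2\phi_{\rm NR}(x,y)=H(x-y,0)-(x+y)$. Both assertions follow from Lemma 2.1.

(c) Since $h\succeq2\sqrt\theta s$, we have $z=h-2\theta s\succeq(1-\sqrt\theta)h\succ0$, which gives smoothness. Differentiating the first equation of (8) and inserting the second gives

$$z\circ\big[\phi_\tau'(x,y)(u,v)\big]=-2(1-\theta)(a\circ u+b\circ v).$$

By positive homogeneity, $\phi'_\tau(x,y)(x,y)=\phi_\tau(x,y)$. Hence $\Phi_\tau(\zeta)+\Phi'_\tau(\zeta)d=\phi_\tau'(x,y)(u,v)$ for $u,v$ as in (7). $\square$

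The next lemma quantifies the nonsingularity argument of Shida, Shindoh and Kojima [16]. Related estimates in local norms are used by Monteiro [13].

**Lemma 3.1** *Let $a,b\in\mathcal K$ and $\lambda_-e\preceq a\circ b\preceq\lambda_+e$ with $\lambda_->0$. Then $a,b\succ0$ and $\|b^{1/2}a^{1/2}\|_{\rm op}^2\le\lambda_+$. If $a\circ u+b\circ v=0$, then*

$$-\langle u,v\rangle\ge\lambda_-\max\{\|\tilde u\|^2,\|\tilde v\|^2\},\qquad \tilde u=b^{-1/2}ub^{-1/2},\quad\tilde v=a^{-1/2}va^{-1/2}. \tag{9}$$

*Consequently, under Assumption A the map $d\mapsto a\circ F'd+b\circ G'd$ is nonsingular.*

**Proof.** A null vector $f\neq0$ of $a$ or $b$ would give $f^T(a\circ b)f=0$, so $a,b\succ0$. The matrix $ab$ is similar to $b^{1/2}ab^{1/2}$ and has real eigenvalues. For a real unit eigenvector $f$, the eigenvalue equals $f^T(a\circ b)f\in[\lambda_-,\lambda_+]$. This proves the norm bound and gives $a\succeq\lambda_-b^{-1}$.

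Put $\xi=L_b^{-1}u$. Since $v=-L_b^{-1}L_au$,

$$\begin{aligned}-\langle u,v\rangle=\langle a\circ\xi,b\circ\xi\rangle&=\tfrac12\operatorname{Tr}(a\xi b\xi)+\tfrac12\operatorname{Tr}\big((a\circ b)\xi^2\big)\\&\ge\tfrac12\lambda_-\big[\operatorname{Tr}(b^{-1}\xi b\xi)+\operatorname{Tr}\xi^2\big]=\lambda_-\|\tilde u\|^2 .\end{aligned}$$

The bound for $\tilde v$ is symmetric. For a kernel vector $d$, (9) and monotonicity give $F'd=G'd=0$, so $d=0$. $\square$

We can now bound the linearization error by the duality gap at the Newton point. The bound involves neither $\|(x,y)\|$ nor $\|(u,v)\|$.

**Proposition 3.2** *In the notation of Proposition 3.1, suppose that the absolute spectral values of $s$ lie in $[\ell,L]$ with $\ell>0$. Let $a\circ u+b\circ v=0$ and $N=-\langle u,v\rangle$. Then $N\ge0$, and every $\beta\ge0$ with $\beta^2N\le\tau\ell^2/32$ satisfies*

$$\|s_\tau(x+\beta u,y+\beta v)-s\|\le\frac{182\,L}{\tau(4-\tau)\ell^2}\,\beta^2N .$$

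**Proof.** Apply Lemma 3.1 with $\lambda_-=\theta\ell^2$ and $\lambda_+=\theta L^2$. It gives $N\ge0$ and $\beta\|\tilde u\|_{\rm op},\beta\|\tilde v\|_{\rm op}\le1/2$. Hence $\hat a=a+\beta v\succeq a/2$ and $\hat b=b+\beta u\succeq b/2$. Also $\hat a\circ\hat b=\theta s^2+\beta^2u\circ v$.

Put $\hat H=H(\hat b-\hat a,s)$, $\ E=\hat H-\hat a-\hat b$ and $T=\hat H+\hat a+\hat b$. Then

$$T\circ E=\hat H^2-(\hat a+\hat b)^2=-4\beta^2u\circ v,\qquad 2T\succeq a+b .$$

In an eigenbasis of $T$, the map $L_T^{-1}$ multiplies the $(i,j)$ entry by $2/(T_i+T_j)\le(T_iT_j)^{-1/2}$. Therefore

$$\begin{aligned}\|E\|&\le4\beta^2\|T^{-1/2}uvT^{-1/2}\|\\&=4\beta^2\big\|(T^{-1/2}b^{1/2})\,\tilde u\,(b^{1/2}a^{1/2})\,\tilde v\,(a^{1/2}T^{-1/2})\big\|\\&\le8\beta^2\sqrt{\lambda_+}\,\|\tilde u\|_{\rm op}\|\tilde v\|\le\frac{16\sqrt2\,L}{\sqrt\tau\,\ell^2}\beta^2N .\end{aligned}$$

Apply Proposition 3.1(b) at $(x+\beta u,y+\beta v)$ with $s'=s$. Its right-hand side is $\|E\|$. The claim follows from $\sqrt\tau(2-\sqrt\tau)\ge\tau(4-\tau)/8$. $\square$

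The last ingredient is a comparison with a solution, of the kind used for infeasible interior-point methods [11].

**Lemma 3.2** *Let Assumption A hold, let $\zeta^*$ solve (1), and put $R=\|F(\zeta^*)+G(\zeta^*)\|$. Then $g$ is convex, and $g(\zeta)\ge-R\|S_\tau(\zeta)\|$ for all $\zeta$.*

**Proof.** The quadratic part of $g$ is nonnegative. Write $(x,y)$ and $(x^*,y^*)$ for the values of $(F,G)$ at $\zeta$ and $\zeta^*$. Monotonicity and $a,b\in\mathcal K$ give

$$\langle x,y\rangle\ge\langle x,y^*\rangle+\langle x^*,y\rangle=\langle b,y^*\rangle+\langle x^*,a\rangle-\langle s,x^*+y^*\rangle\ge-R\|s\| .\qquad\square$$

# 4 Algorithm and global rate of convergence

In the linear model, a step of length $\alpha$ multiplies the residual by $1-\alpha$. The algorithm records the product $t_k$ of these factors. It allows $S_\tau(\zeta^k)/t_k$ to move only in exchange for a decrease of $g(\zeta^k)/t_k$.

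**Algorithm 4.1**

**Step 0.** Choose $\tau\in(0,4)$, $\sigma\in(0,1/2)$, any $B_0>0$, and $\zeta^0$ such that $r^0=S_\tau(\zeta^0)$ is invertible. Let $\ell$ and $L$ be the smallest and largest absolute spectral values of $r^0$. Define $\vartheta(Q)=1/\ln(3+Q/B_0)$. Set $t_0=1$, $Q_0=0$ and $k=0$.

**Step 1.** Solve $\Phi_\tau'(\zeta^k)d^k=-\Phi_\tau(\zeta^k)$.

**Step 2.** For $\alpha=\frac12,\frac14,\dots$, form

$$\zeta^+=\zeta^k+\alpha d^k,\quad t^+=(1-\alpha)t_k,\quad r^+=\frac{S_\tau(\zeta^+)}{t^+},\quad Q^+=g(\zeta^0)-\frac{g(\zeta^+)}{t^+}.$$

Accept the first $\alpha$ that satisfies (6) and

$$\|r^+-r^k\|\le\frac\ell3\big[\vartheta(Q_k)-\vartheta(Q^+)\big]. \tag{10}$$

**Step 3.** Set $(\zeta^{k+1},t_{k+1},r^{k+1},Q_{k+1})=(\zeta^+,t^+,r^+,Q^+)$, increase $k$ by one, and return to Step 1.

An admissible starting point is always available. Under Assumption A the matrix $F'+G'$ is nonsingular. For any $\lambda>0$, the solution of $F(\zeta^0)+G(\zeta^0)=-\lambda e$ satisfies $\Phi_\tau(\zeta^0)\succeq\lambda e$.

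**Theorem 4.1** *Let Assumption A hold, let (1) be solvable, and let $R$ be as in Lemma 3.2. Put*

$$M=\frac{6600\,L}{\tau(4-\tau)\ell^3},\qquad B=g(\zeta^0)+2R\|r^0\|+\|r^0\|^2,\qquad \Lambda=M(3B_0+B)\ln^2\Big(3+\frac B{B_0}\Big).$$

**(a)** *Algorithm 4.1 is well defined: every Jacobian exists and is nonsingular, and every line search terminates.*

**(b)** *For all $k\ge1$,*

$$\|\Phi_\tau(\zeta^k)\|\le\frac{8\Lambda}{k}\,\|\Phi_\tau(\zeta^0)\| .$$

**(c)** *If $\Phi_\tau(\zeta^0)\in\operatorname{int}\mathcal K$, then $\{\zeta^k\}$ is bounded and its distance to the solution set tends to zero.*

**Proof.** Note that $\ell\le\|r^0\|$ and $1/M\le\|r^0\|^2\le B$, the last by Lemma 3.2. Hence $\Lambda\ge MB\ge1$.

(a) Suppose that $\zeta^0,\dots,\zeta^k$ have been generated with $Q_0,\dots,Q_k\ge0$. Summing (10) gives $\|r^k-r^0\|\le\ell/3$. So the absolute spectral values of $r^k$ lie in $[\ell/2,3L/2]$, and

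$$\tfrac23\ell\le\|r^k\|\le\tfrac43\|r^0\|,\qquad Q_k\le g(\zeta^0)+R\|r^k\|\le B-1/M. \tag{11}$$

By Proposition 3.1 and Lemma 3.1, $\Phi_\tau'(\zeta^k)$ exists and is nonsingular.

Let $(x,y)$ and $(u,v)$ be the values of $(F,G)$ at $\zeta^k$ and $\zeta^k+d^k$, and let $N=-\langle u,v\rangle\ge0$. For a trial stepsize put $\beta=\alpha/t^+$. Homogeneity of $s_\tau$ and convexity of $g$ give

$$\frac1{t^+}=\frac1{t_k}+\beta,\qquad r^+=s_\tau\Big(\frac x{t_k}+\beta u,\ \frac y{t_k}+\beta v\Big),\qquad Q^+\ge Q_k+\beta N. \tag{12}$$

We claim that the trial is accepted whenever

$$\beta\le1/\Lambda\qquad\text{and}\qquad M\beta N\le t_k. \tag{13}$$

Indeed, (13) implies $\beta^2N\le1/M\le\tau\ell^2/128$. Equation (7) is unchanged when $a$ and $b$ are divided by $t_k$. So Proposition 3.2 applies at $(x,y)/t_k$ and yields

$$\|r^+-r^k\|\le\tfrac\ell6M\beta^2N. \tag{14}$$

By (13) and (11), the right-hand side is at most $\ell\beta t_k/6\le\ell\alpha/3\le\alpha\|r^k\|/2$. Therefore

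$$\Psi_\tau(\zeta^+)\le(1-\alpha)^2(1+\alpha/2)^2\Psi_\tau(\zeta^k)\le(1-\alpha)\Psi_\tau(\zeta^k),$$

which implies (6). Next, $Q_k+\beta N\le B$, and both $\vartheta$ and $|\vartheta'|$ are decreasing. Hence

$$\vartheta(Q_k)-\vartheta(Q^+)\ge\beta N|\vartheta'(B)|=\beta NM/\Lambda\ge M\beta^2N .$$

Together with (14), this proves (10). Since (13) holds for all small $\alpha$, the line search terminates.

(b) Let $\beta_j$ and $N_j$ belong to the accepted step of iteration $j<k$. If that step has $\alpha=1/2$, then $\beta_j\ge1$. Otherwise the preceding trial violated (13), and its value of $\beta$ was at most $3\beta_j$. In either case,

$$\beta_j\ge\frac1{3\Lambda}\qquad\text{or}\qquad\beta_jN_j\ge\frac{t_k}{3M}.$$

By (11) and (12), $\sum_{j<k}\beta_j\le1/t_k$ and $\sum_{j<k}\beta_jN_j\le B$. Thus

$$k\le\frac{3\Lambda+3MB}{t_k}\le\frac{6\Lambda}{t_k}.$$

Finally, (11) gives $\|\Phi_\tau(\zeta^k)\|\le\frac43t_k\|\Phi_\tau(\zeta^0)\|$.

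(c) Now $r^k\succeq(\ell/2)e$. Let $s,a,b$ correspond to $\zeta^k$. Proposition 3.1(a) gives $g(\zeta^k)=(1+\theta)\|s\|^2-\langle s,a+b\rangle$. Using Lemma 3.2 and dividing by $t_k$, we obtain

$$\tfrac\ell2\operatorname{Tr}(a+b)\le2\|r^k\|^2+R\|r^k\| .$$

So $a$, $b$ and $\zeta^k$ are bounded. By (b), every accumulation point solves (1). $\square$

**Remark 4.1** **(i)** The algorithm does not need to know $R$. By Proposition 3.1(b), the natural residual also decreases as $O(1/k)$.

**(ii)** The proofs above apply word for word if some blocks are cones of real positive semidefinite matrices, with the ordinary trace on those blocks.

**(iii)** Algorithm 4.1 never takes a unit step, so it is not a fast local method. Full Newton steps can be tried from its iterates on the side without affecting Theorem 4.1.

# 5 Lower bounds and the role of strict complementarity

Identify $\mathcal K^3$ with the positive semidefinite $2\times2$ matrices, so that $\|s\|^2=\frac12(s_{11}^2+s_{22}^2)+s_{12}^2$. For $m\ge1$ and $0<c\le1$, consider the linear SOCP

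$$\mathrm P(m,c):\qquad\min\ \tfrac c2\,\xi_{m+1}\quad\text{s.t.}\quad \xi_{i+1}\ge\xi_i^2,\quad i=1,\dots,m .$$

Repeated squaring is a familiar source of poor error bounds [17]. The effect that we exploit, a line search blocked by a curved constraint, goes back to Maratos [12].

The KKT system is (1) with the blocks

$$x_i=\begin{pmatrix}1&\xi_i\\\xi_i&\xi_{i+1}\end{pmatrix},\qquad y_i=\begin{pmatrix}\nu_i&-\chi_i\\-\chi_i&\mu_i\end{pmatrix},$$

where

$$\chi_1=0,\qquad\mu_{i-1}=2\chi_i\quad(2\le i\le m),\qquad\mu_m=c .$$

We parametrize this affine set isometrically by $\zeta\in\mathbb R^{3m}$, as in (2). Both the program and its dual are strictly feasible. Since $2g=c\,\xi_{m+1}+\sum_i\nu_i$, the only solution $\zeta^*$ has $\xi=\nu=\chi=0$. It violates strict complementarity when $m\ge2$.

For a single block we drop the index and write $\eta$ for $\xi_{i+1}$. Its three *defects* are

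$$V=\xi^2-\eta,\qquad W=\chi-\mu\xi,\qquad Z=\nu-\chi\xi .$$

If they vanish and $\mu\ge0$, the block is complementary. So for fixed $\tau$, Proposition 3.1(b) and the Lipschitz continuity of $\phi_{\rm NR}$ give

$$\|s_\tau(x,y)\|=O(|V|+|W|+|Z|)\qquad(|\xi|\le1,\ \mu\ge0). \tag{15}$$

A prime on a scalar variable denotes its value at $\zeta+d$, and $d\xi=\xi'-\xi$, and so on. Each defect $E$ satisfies

$$E(\zeta+\alpha d)=(1-\alpha)E(\zeta)+\alpha E^{\rm lin}+\alpha^2E^{\rm quad}, \tag{16}$$

where

$$\begin{aligned}V^{\rm lin}&=2\xi\xi'-\xi^2-\eta',&V^{\rm quad}&=(d\xi)^2,\\W^{\rm lin}&=\chi'-\xi\mu'-\mu\,d\xi,&W^{\rm quad}&=-d\mu\,d\xi,\\Z^{\rm lin}&=\nu'-\xi\chi'-\chi\,d\xi,&Z^{\rm quad}&=-d\chi\,d\xi .\end{aligned}$$

The next lemma describes one block. Its proof is in the appendix.

**Lemma 5.1** *Fix $C\ge1$. Consider a block with $|\xi|\le1$, and let $s,a,b$ be as in Proposition 3.1. Suppose that $\|s\|\le\varepsilon$, where $\varepsilon>0$ is small in terms of $C$. Put $\omega=b_{12}/b_{11}=\xi+O(\varepsilon)$. The constants below depend only on $C$.*

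**(a)** $s_{22}\ge V-O(\varepsilon|\xi|+\varepsilon^2)$.

*Assume in addition that $\varepsilon/C\le\mu\le1$ and $s_{22}\ge-\mu/2$.*

**(b)** *The defects are $O(\varepsilon)$, $\ a+b\succeq(\mu/4)I$, and*

$$s_{12}=\chi-a_{22}\xi+O(\varepsilon\mu),\qquad s_{11}=a_{22}\xi^2-\nu+O(\varepsilon\mu).$$

**(c)** *If (7) holds and $\Gamma=1+|\xi'|+|\mu'|/\mu$, then*

$$\eta'=2\omega\xi'-\omega^2+O(\varepsilon^2\Gamma/\mu), \tag{17}$$

$$\chi'=\omega\mu'+(a_{22}/b_{11})(\xi'-\omega)+O(\varepsilon^2\Gamma), \tag{18}$$

$$\nu'=2\omega\chi'-\omega^2\mu'+O(\varepsilon^2\Gamma). \tag{19}$$

*These estimates also hold if (7) is replaced by $(a+\epsilon I)\circ u+(b+\epsilon I)\circ v=0$ with $0<\epsilon\le\varepsilon^2$.*

**(d)** *If (7) holds and $\mu'+\omega\chi'\ge0$, then*

$$\eta'\le2\omega\xi'-\omega^2+O(\varepsilon^2/\mu)\big(|\xi'-\omega|+|\eta'-\omega\xi'|\big).$$

The first lower bound uses a single cone $\mathcal K^3$. In this instance $R$ is of order one.

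**Theorem 5.1** *Fix $\tau_0\in(0,4)$ and put $\bar\xi=(2-\sqrt{\tau_0})/40$. There is $c_0>0$ such that the following holds for all small $c$. In $\mathrm P(1,c)$, let $\zeta^0$ have $(\xi,\eta,\nu)=(\bar\xi,\bar\xi^2,0)$.*

**(a)** *Let $\zeta^{k+1}=\zeta^k+\alpha_kd^k$, where $d^k$ is a Newton direction for $\Phi_{\tau_k}$, and the numbers $\alpha_k\in\mathbb R$ and $\tau_1,\tau_2,\ldots\in(0,4)$ are arbitrary. If*

$$\|S_{\tau_k}(\zeta^k)\|\le6\|S_{\tau_0}(\zeta^0)\|\quad(k\le J),\qquad\|S_{\tau_J}(\zeta^J)\|\le\bar\xi\,\|S_{\tau_0}(\zeta^0)\|,$$

*then $J\ge c_0/c$.*

**(b)** *The initial residual is invertible and has norm of order $c$. Algorithm 4.1 with $\tau=\tau_0$ and $B_0=c$ achieves the reduction in (a) in $O(1/c)$ iterations.*

**Proof.** (a) The initial $x$ is complementary to $\hat y=c(\bar\xi,-1)^T(\bar\xi,-1)$. Hence $\|\phi_{\rm NR}(x,y)\|\le\|y-\hat y\|\le1.01c\bar\xi$, and Proposition 3.1(b) gives $\|S_{\tau_0}(\zeta^0)\|\le c/19$.

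Every iterate therefore has $\|s\|\le c/3$ and $a_{22}\in[c/2,3c/2]$. By Proposition 3.1(a), $(ab)_{21}=s_{12}b_{11}+a_{22}b_{12}=O(c^2)$, so $|\xi|\le2/3+O(c)$. Thus Lemma 5.1 applies with $\varepsilon=c/3$, uniformly in $\tau_k$. Since $\chi'=0$ and $\mu'=c$, (18) gives $\Gamma=O(1)$. We obtain

$$s_{12}=-a_{22}\xi+O(c^2),\qquad d\xi=-\frac c{a_{22}}\,\xi+O(c),\qquad V=O(c),\qquad V^{\rm lin}=O(c). \tag{20}$$

The first relation shows that $|\xi^J|<\bar\xi/2$.

Let $j\le J$ be the first index with $\xi^j<\bar\xi/2$. For $k<j$ put $\Delta_k=|\xi^{k+1}-\xi^k|$. Then $\sum\Delta_k\ge\bar\xi/2$. Also $|d\xi^k|\ge\bar\xi/4$, so $|\alpha_k|\le4\Delta_k/\bar\xi$. Summing (16) for $V$ and using (20) gives

$$\sum_{k<j}\Delta_k^2\le O(c)\Big(1+\sum_{k<j}|\alpha_k|\Big)\le O(c/\bar\xi)\sum_{k<j}\Delta_k .$$

The Cauchy-Schwarz inequality yields $j\ge(\sum\Delta_k)^2/\sum\Delta_k^2\ge c_0/c$.

(b) At $\zeta^0$, Lemma 5.1(b) gives $|s_{12}|\ge c\bar\xi/2-O(c^2)$ and $|s_{11}|\le\frac32c\bar\xi^2+O(c^2)$. Also $|s_{22}|\le\sqrt2c/19$. Hence $|\det s|\ge c^2\bar\xi^2/8$ for small $c$, and both $\ell$ and $L$ are of order $c$. In Theorem 4.1 we then have $M=O(c^{-2})$, $B=O(c)$ and $\Lambda=O(1/c)$. $\square$

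For fixed $\tau$, the bound on the residuals in (a) holds for every line search that keeps $\Psi_\tau$ below its initial value. This includes the nonmonotone rule used in [15].

In Theorem 5.1 the instance depends on the accuracy. We next fix both the instance and the starting point.

**Theorem 5.2** *Let $m\ge3$ and $q=2^m-2$. Fix $\tau\in(0,4)$, $\sigma\in(0,1/2)$, $\gamma>0$ and $p>2$. For $\mathrm P(m,1)$ there is a nonempty open set $\mathcal U$, with $\zeta^*$ in its closure, such that for every $\zeta^0\in\mathcal U$ there is $c_0>0$ for which*

$$\|\Phi_\tau(\zeta^k)\|\ge c_0(k+1)^{-1-\frac3{q-2}},\qquad\|\zeta^k-\zeta^*\|\ge c_0(k+1)^{-\frac1{q-2}} \tag{21}$$

*holds for all $k$ in each of the following cases.*

**(a)** *The sequence follows the Newton directions (4) with any stepsizes $\alpha_k\in(0,1]$ satisfying (6). All Jacobians along such a sequence exist and are nonsingular.*

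**(b)** *The sequence is generated by Algorithm 6.1 of [15] with zero stopping tolerance, and $p\notin[2q,2q+2]$.*

**Proof.** Write $X=\xi_1$ and $S=S_\tau$, and put

$$\rho=\frac{q+1/2}{q+1},\qquad C=\frac{2^{m+1}q}{\sigma(1-\rho)}.$$

Let $\delta>0$ be small. The $O$-constants below depend only on $m,\tau,\sigma$, and $o(1)$ denotes a quantity tending uniformly to zero with $\delta$.

Let $\mathcal D$ consist of all defects except $W_1=-\mu_1X$. The number $X$ and the defects in $\mathcal D$ form a coordinate system with a polynomial inverse. Indeed, they determine first $\xi_2,\dots,\xi_{m+1}$, then $\chi_m,\dots,\chi_2$, and then the $\nu_i$. Define

$$\mathcal U=\{\zeta:\ 0<X<\delta^2,\ |E|<\delta X^q\text{ for all }E\in\mathcal D\}.$$

Let $\mathcal R$ be the set of points satisfying

$$0<X\le\delta,\qquad\|S\|\le CX^q, \tag{22}$$

$$V_1\ge-\sqrt\delta X^q,\qquad|E|\le\sqrt\delta X^q\quad(E\in\mathcal D\setminus\{V_1\}). \tag{23}$$

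*Step 1: the variables in $\mathcal R$.* Lemma 5.1(a), (22) and (23) give $V_1=O(X^q)$. The relations $\xi_{i+1}=\xi_i^2-V_i$ and $\mu_{i-1}=2\mu_i\xi_i+2W_i$, together with $2^{m-1}\le q-2$, then yield

$$\xi_i=X^{2^{i-1}}(1+o(1)),\qquad\mu_i=2^{m-i}X^{2^m-2^i}(1+o(1))\qquad(1\le i\le m). \tag{24}$$

The same computation applies in $\mathcal U$. There (15) gives $\|S\|=O(\delta X^q)$, so $\mathcal U\subset\mathcal R$.

In the first block, Lemma 5.1(a) gives $s_{22}\ge-o(X^q)$. For $i\ge2$ we have $X^q/\mu_i=O(X^2)$. So all of Lemma 5.1 applies to every block with $\varepsilon=CX^q$, and $\Phi_\tau$ is smooth at each point of $\mathcal R$.

Let $\lambda_i$ be the ratio $a_{22}/\mu$ in block $i$. Then

$$\lambda_i=1+o(1)\quad(i\ge2),\qquad1-o(1)\le\lambda_1\le O(1).$$

In the first block, $s_{11}=o(X^q)$ and $s_{12}=-\lambda_1\mu_1X(1+o(1))$. The other blocks of $S$ are $o(X^q)$ by (15). Hence $|s_{12}|\le\|S\|\le s_{22}+o(X^q)$, and so

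$$X^{q+1}\le\|S\|\le\lambda_1\mu_1. \tag{25}$$

*Step 2: the Newton direction in $\mathcal R$.* For a solution of (7), put $\pi_i=d\xi_i/\xi_i$ and $\kappa_i=d\mu_i/\mu_i$ for $i\le m$. Let $D=1+\max_i(|\pi_i|+|\kappa_i|)$, so that $\Gamma=O(D)$ in every block. Dividing (17) by $\xi_{i+1}$ and (18) by $\mu_i\xi_i$ gives

$$\pi_{i+1}=2\pi_i+o(D)\quad(i<m),\qquad\frac{\chi_i'}{\mu_i\xi_i}=1+\kappa_i+\lambda_i\pi_i+o(D).$$

For $i\ge2$ we have $2\chi_i'=\mu_{i-1}'$, so $\kappa_{i-1}=\kappa_i+\pi_i+o(D)$. Since $\kappa_m=0$, it follows that $\kappa_1=q\pi_1+o(D)$. The condition $\chi_1'=0$ now reads $1+(q+\lambda_1)\pi_1=o(D)$. Thus $D=O(1)+o(D)$, and we conclude that

$$D=O(1),\qquad\pi_1=-\frac1{q+\lambda_1}+o(1),\qquad\kappa_1=q\pi_1+o(1). \tag{26}$$

In particular $\pi_1<0$, $\ q|\pi_1|\le\rho$ and $\mu_1'>0$. With (17)–(19), this also shows that $|d\xi_1|$ and $\|d\|$ are both of exact order $X$.

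The same bounds hold for the perturbed equation in Lemma 5.1(c), which is solvable by Lemma 3.1. Letting $\epsilon\to0$ gives a solution of (7). The solution set of this square linear system is therefore nonempty and bounded, so $\Phi_\tau'(\zeta)$ is nonsingular.

We next estimate the terms in (16). In a block with $i\ge2$, we have $\varepsilon/\mu=O(X^2)$ and $a_{22}/b_{11}=\mu+O(\varepsilon)$. Also $d\xi=O(X^2)$, while $d\mu$ and $d\chi$ are $O(X^4)$. Equations (17)–(19) give

$$\begin{aligned}V^{\rm lin}&=(\xi-\omega)(2\xi'-\xi-\omega)+O(\varepsilon^2/\mu),\\W^{\rm lin}&=(\omega-\xi)\,d\mu+O(\varepsilon X),\\Z^{\rm lin}&=\xi W^{\rm lin}-W\,d\xi+O(\varepsilon X).\end{aligned}$$

In the first block, $Z^{\rm quad}=0$ and $Z^{\rm lin}=\nu'=O(X^{q+2})$, and Lemma 5.1(d) applies. Altogether, for some constant $C_1$,

$$V_1^{\rm lin}\ge-O(X^{q+1}),\qquad|E^{\rm lin}|=O(X^{q+1}),\qquad|E^{\rm quad}|\le C_1\delta^2(d\xi_1)^2 \tag{27}$$

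for all $E\in\mathcal D\setminus\{V_1\}$.

*Step 3: the sequence in (a) stays in $\mathcal R$.* Suppose that $\zeta^0,\dots,\zeta^k\in\mathcal R$. For $j\le k$, (26) and Bernoulli's inequality give $0<X_{j+1}\le X_j$ and

$$X_{j+1}^q\ge(1-q|\pi_1^j|\alpha_j)X_j^q\ge(1-\rho\alpha_j)X_j^q. \tag{28}$$

By (6), $\|S(\zeta^{k+1})\|\le(1-\sigma\alpha_k)\|S(\zeta^k)\|$. If $\|S(\zeta^k)\|\le(1-\rho)CX_k^q$, then (28) gives (22) at $\zeta^{k+1}$. Otherwise (24) and (25) imply $\lambda_1\ge(1-\rho)C2^{-m}=2q/\sigma$. Then $q|\pi_1^k|\le\sigma$ by (26), and (28) again gives (22).

To verify (23), we use the following consequence of (28). If a real sequence satisfies $f_0\le\delta X_0^q$ and

$$f_{j+1}\le(1-\alpha_j)f_j+C_2\alpha_jX_j^{q+1}\qquad(j\le k),$$

then, by induction, $f_j\le\max\{1,C_2/(1-\rho)\}\,\delta X_j^q$ for $j\le k+1$.

Define $P_0=0$ and

$$P_{j+1}=(1-\alpha_j)P_j+\alpha_j^2(d\xi_1^j)^2. \tag{29}$$

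By (16) and (27), the comparison applies to $f_j=P_j-V_1(\zeta^j)$. Since (22) and Lemma 5.1(a) bound $V_1$ from above, we get

$$0\le P_j\le V_1(\zeta^j)+O(\delta)X_j^q\le O(X_j^q)\qquad(j\le k+1). \tag{30}$$

The comparison also applies to $f_j=|E(\zeta^j)|-C_1\delta^2P_j$ for $E\in\mathcal D\setminus\{V_1\}$. With (30), it gives $|E(\zeta^j)|=O(\delta)X_j^q$. For small $\delta$, these estimates prove (23) at $\zeta^{k+1}$.

*Step 4: the rate in (a).* Divide the iterations into consecutive groups, closing a group as soon as its stepsizes sum to at least one. Each sum is below two, and $|\pi_1|\le1/q\le1/6$. So during a group, $X$ stays above two thirds of its initial value $\hat X$.

Sum (29) over a complete group. Since $|d\xi_1|$ is of exact order $X$, (30) gives $\sum\alpha_j^2=O(\hat X^{q-2})$. By the Cauchy-Schwarz inequality, the group contains at least a constant times $\hat X^{2-q}$ iterations.

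If $k$ lies in the first group, then $X_k\ge\frac23X_0$. Otherwise, apply the last estimate to the group preceding that of $k$, for which $X_k\ge\frac49\hat X$. In both cases $X_k\ge c_1(k+1)^{-1/(q-2)}$ with $c_1=c_1(\zeta^0)>0$. Now (25) and $\|\zeta^k-\zeta^*\|\ge X_k$ give (21).

*Step 5: proof of (b).* Let $\delta$ be small also in terms of $\gamma$ and $p$. If $p>2q+2$, then (5) holds throughout $\mathcal R$ by (25) and Step 2, so part (a) applies. If $p<2q$, then (5) fails throughout $\mathcal R$, and the algorithm takes gradient steps there. We show that it stays in

$$\mathcal G=\{\zeta:\ \|\zeta-\zeta^*\|\le\tfrac14,\ 0<X\le\delta,\ \|S\|\le\delta^{2/3}X^q\}\supset\mathcal U .$$

First, $\mathcal G\subset\mathcal R$. Indeed, Lemma 5.1(a) gives $\xi_i\ge(1-o(1))X^{2^{i-1}}$ for $i\le m$. Applying Lemma 5.1(b) successively for $i=m,\dots,1$ gives $\mu_i\ge X^{2^m-2^i}$ and shows that all defects are $O(\|S\|)$.

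Now let $\zeta\in\mathcal G$ be an iterate and $\zeta^+=\zeta-\alpha\nabla\Psi_\tau(\zeta)$. Since $\Phi_\tau$ is Lipschitz [15, Proposition 3.1], we have $\|\zeta^+-\zeta\|=O(\alpha X^q)$. Also $X^{q+1}\le\|S(\zeta^0)\|\le\delta^{2q}$, and $\|\zeta-\zeta^*\|=O(X)$. So $\zeta^+$ satisfies the first two conditions defining $\mathcal G$. It satisfies the third if $\|S(\zeta)\|\le\frac12\delta^{2/3}X^q$.

In the remaining case, let $\hat\zeta$ have the same $X$ as $\zeta$, with all defects in $\mathcal D$ equal to zero. Then

$$\|\zeta-\hat\zeta\|=O(\|S(\zeta)\|),\qquad\|S(\hat\zeta)\|=O(X^{q+1})=o(\|S(\zeta)\|).$$

By Lemma 5.1(b), the eigenvalues of $x+y$ are at least a constant times $X^q$ along the segment from $\zeta$ to $\hat\zeta$. By (8), the same holds for $z$. Differentiating the first equation of (8) twice then bounds $S''$ by $O(X^{-q})$ on this segment. Therefore

$$S'(\zeta)(\zeta-\hat\zeta)=S(\zeta)+o(\|S(\zeta)\|),$$

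and $\|\nabla\Psi_\tau(\zeta)\|$ is at least a constant times $\|\Phi_\tau(\zeta)\|$. The Armijo rule gives $\|S(\zeta^+)\|\le(1-c_2\alpha)\|S(\zeta)\|$ with $c_2>0$ independent of $\delta$. Meanwhile $(X^+)^q\ge(1-o(\alpha))X^q$. Hence $\zeta^+\in\mathcal G$.

Finally, $X_{k+1}\ge X_k-O(X_k^q)$ shows that $X_k^{1-q}$ grows at most linearly in $k$. With (25), this implies (21). $\square$

**Remark 5.1** **(i)** For given $p$, part (b) applies to all sufficiently large $m$. For the value $p=2.1$ used in [15], it applies to every $m\ge3$.

**(ii)** The Jacobian is nonsingular on $\mathcal U$, so the points with an invertible residual are dense in $\mathcal U$. From such a point, Algorithm 4.1 satisfies both Theorem 4.1 and (21). Letting $m$ grow shows that no exponent larger than one is valid on all fixed instances.

**(iii)** Strict complementarity would exclude (21). Suppose that Assumption A holds and that the solution is unique and strictly complementary. By Proposition 3.1(c), $\Phi_\tau$ is smooth there. For a kernel vector $d$ of its Jacobian, put $u=F'd$ and $v=G'd$. In a common eigenbasis of $x^*$ and $y^*$,

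$$(y_i^*+y_j^*)u_{ij}+(x_i^*+x_j^*)v_{ij}=0 .$$

Together with $\langle u,v\rangle\ge0$, this confines $u$ to the range of $x^*$ and $v$ to that of $y^*$. So $\zeta^*+td$ is a solution for small $t$, and $d=0$. Thus the Jacobian is nonsingular, and Newton's method converges locally quadratically.

# 6 Conclusions

For solvable affine monotone SOCCPs, the Newton direction of $\Phi_\tau$ attains the rate $O(1/k)$ from any starting point with an invertible residual, once the Armijo rule is supplemented by (10). In the worst case, no choice of stepsizes or dynamic choice of $\tau$ improves this order while the normalized residual stays below six times its initial value. The failure of strict complementarity alone can make the method almost this slow on a fixed linear SOCP. This confirms that the cause suspected by Pan and Chen is a real one, although we have not analyzed nb-L1 itself.

We have not proved an upper bound for the Armijo rule without (10), or for nonlinear $F$ and $G$. It also remains open whether a nonmonotone line search can avoid the asymptotic behavior in Theorem 5.2.

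# Appendix

The proof below rests on Proposition 3.1, which has two antecedents. The identity $x+y+2s=H(x-y,s)$ is the smoothing equation of Chen and Harker [4], with the residual serving as both shift and smoothing parameter. For $\tau=2$, a comparison with the natural residual as in part (b) was proved by Bi, Pan and Chen [3].

### Proof of Lemma 5.1

Put $f=(1,\omega)^T$, $f_\perp=(-\omega,1)^T$ and $e_2=(0,1)^T$. We have $b_{11}=1+O(\varepsilon)$ and

$$b=b_{11}ff^T+\tilde b\,e_2e_2^T,\qquad\tilde b=b_{22}-\frac{b_{12}^2}{b_{11}}=s_{22}-V+O(\varepsilon|\xi|+\varepsilon^2). \tag{31}$$

(a) Since $b\succeq0$, we have $\tilde b\ge0$, which is the claim.

(b) Now $\mu/2\le a_{22}\le O(\mu)$. Proposition 3.1(a) gives $ab=O(\varepsilon^2)$. The first column of $ab$ is $b_{11}af$, and $abf_\perp=\tilde b\,ae_2$. Hence

$$a=a_{22}f_\perp f_\perp^T+O(\varepsilon^2),\qquad\tilde b=O(\varepsilon^2/\mu). \tag{32}$$

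Comparing entries with $a=y+s$ gives the formulas for $s_{12}$ and $s_{11}$. These formulas and (31) show that the defects are $O(\varepsilon)$. The vectors $f$ and $f_\perp$ are orthogonal and have length at least one, so

$$a+b\succeq\big(\min\{a_{22},b_{11}\}-O(\varepsilon^2)\big)I\succeq(\mu/4)I .$$

(c) Let $\tilde\Gamma=\|u\|+\|v\|/\mu$. By (31) and (32), both (7) and its perturbed form imply

$$a_{22}(f_\perp f_\perp^T)\circ u+b_{11}(ff^T)\circ v=O(\varepsilon^2\tilde\Gamma).$$

Evaluating this bilinear form on $f$ and $f_\perp$ shows that the three quantities

$$a_{22}f_\perp^Tuf_\perp,\qquad f^Tvf,\qquad a_{22}f_\perp^Tuf+b_{11}f_\perp^Tvf$$

are $O(\varepsilon^2\tilde\Gamma)$. Direct calculation gives

$$\begin{aligned}f_\perp^Tuf_\perp&=\eta'-2\omega\xi'+\omega^2,&f_\perp^Tuf&=(1+\omega^2)(\xi'-\omega)+\omega f_\perp^Tuf_\perp,\\f^Tvf&=\nu'-2\omega\chi'+\omega^2\mu',&f_\perp^Tvf&=(1+\omega^2)(\omega\mu'-\chi')-\omega f^Tvf .\end{aligned}$$

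This proves (17)–(19) with $\tilde\Gamma$ in place of $\Gamma$. Those estimates in turn give $\tilde\Gamma\le O(\Gamma)+O(\varepsilon^2/\mu)\tilde\Gamma$. Since $\varepsilon^2/\mu\le C\varepsilon$ is small, $\tilde\Gamma=O(\Gamma)$.

(d) Evaluating (7) on $f_\perp$ and using (31) and (32), we obtain

$$a_{22}(1+\omega^2)f_\perp^Tuf_\perp+\tilde b\,(\mu'+\omega\chi')=O(\varepsilon^2)\|uf_\perp\| .$$

The second term on the left is nonnegative, and $uf_\perp=(\xi'-\omega,\ \eta'-\omega\xi')^T$. Dividing by $a_{22}(1+\omega^2)\ge\mu/2$ completes the proof. $\square$
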